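# Walshness sets the optimal depth of neural quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walshness was recently proposed as a measure of how hard a quantum state is to represent with a neural network. For analytic nonlinearities, the supporting depth lower bound assumes that preactivations are bounded on all $2^n$ configurations. This assumption fails already at standard initialization, and the bound does not match the accompanying construction. We show that boundedness on typical configurations suffices. With polynomial weights, a state of smoothed Walshness $\omega$ then needs depth $\log\omega/(2\log\log n)$ to leading order, and twice this depth under the original assumption. Explicit $\tanh$ networks attain both bounds for all states with polynomially many Walsh modes, and for cluster states. The $\Omega(\log n/\log\log n)$ bound for extensive Walshness extends to preactivations with subexponential tails, and improves to $\Omega(\log n)$ for bounded hidden weight norms.

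***Introduction.*** Neural quantum states encode many-body wavefunctions in neural networks [1], and a basic problem is to predict from the state how large the network must be. Paul, Chen, Jiang, Zhao and Luo [2] introduced *Walshness* for this purpose. Their main theorem represents a state of Walshness $\omega$ by a multilayer perceptron (MLP) of width $n^{O(\omega)}$ and depth $O(\log\omega)$. It also shows that extensive mean Walshness forces depth $\Omega(\log n/\log\log n)$ for analytic nonlinearities. This converse assumes polynomial weights and preactivations that are $O(1)$ on *every* configuration.

Some restriction is needed, because one wide layer of saturated $\tanh$ neurons approximates parity. But a single neuron reading $n^{-1/2}\sum_i x_i$ already violates the assumption of Ref. [2]. So does a network with the usual Gaussian initialization. The difficulty is that a polynomial approximating such a network on typical inputs can be enormous on the remaining ones.

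Other results leave this regime open. Wang's bounds [3] need preactivations within the radius of a Taylor majorant. Ren, Wang and Lee [4] handle rare inputs for spectrally bounded networks of constant depth, but their degree bound exceeds $n$ by depth $O(\log\log n)$. Li, Reichman, Williams and Wu [5] bound the average sensitivity of saturated sigmoid circuits, provided the total number of gates is sublinear.

This raises two questions. Does Walshness constrain wide, deep networks that are well behaved only on most inputs? If so, what depth does it require? We answer the first affirmatively and determine the depth to leading order.

***Main definitions and results.*** Write $\psi(x)=\sum_{r\subseteq[n]}\widehat\psi(r)\chi_r(x)$, where $x\in\{\pm1\}^n$ and $\chi_r=\prod_{i\in r}x_i$. The Walsh spectrum is the distribution $p_\psi(r)\propto|\widehat\psi(r)|^2$. Following Ref. [2], set

$$
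\mathrm W^Z_\alpha[\psi]=\frac1\alpha\log\mathbb E_{p_\psi}e^{\alpha|r|},\qquad \mathrm W_0^Z[\psi]=\mathbb E_{p_\psi}|r|.
$$

Fix $\alpha>0$. An exponentially small perturbation can make $\mathrm W_\alpha^Z$ extensive, as in $\psi=1+e^{-\alpha n/4}\chi_{[n]}$. We therefore use the *smoothed Walshness* $\omega_\epsilon(\psi)$, the minimum of $\mathrm W^Z_\alpha$ over states within infidelity $\epsilon^2$ of $\psi$.

Call a family of MLPs *uniformly bounded* if its preactivations are $O(1)$ everywhere. Call it *typically bounded* if this holds outside a fraction $\delta$ of configurations, where every set of that density has vanishing Born weight in the output state. For $\tanh$ networks with polynomial weight norms, a small inverse polynomial $\delta$ suffices.

**Theorem 1** (Optimal MLP depth; informal). *Consider depth-$L$ MLPs with standard analytic nonlinearities and polynomial weight norms, approximating $\psi$ at fixed infidelity.*

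1. *If $\psi$ has smoothed Walshness $\omega$, then*

$$
L\ge\Big(\frac12-o(1)\Big)\frac{\log\omega}{\log\log n}-1\quad\text{for typically bounded networks},
$$

$$
L\ge\big(1-o(1)\big)\frac{\log\omega}{\log\log n}-1\quad\text{for uniformly bounded networks}.
$$

2. *For every state with polynomially many Walsh modes, polynomial-width $\tanh$ networks attain both leading terms, up to $O(1)$ extra layers.*

3. *Suppose $\mathrm W_0^Z[\psi]\ge cn$ and the infidelity is any constant below $c$. Then $L=\Omega(\log n/\log\log n)$ for every polynomial-size network whose preactivations have subexponential tails. For typically bounded networks with $O(1)$ hidden weight norms, $L=\Omega(\log n)$.*

The smoothing radii in parts 1 and 2 differ by an arbitrarily small constant. Part 3 also covers the second hypothesis of Ref. [2], since $\mathrm W_\alpha^Z\ge n-O(1)$ puts constant spectral weight above $n/2$. Formal statements and proofs are in the Supplemental Material.

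The proof has three steps. First, we approximate the network by a polynomial of degree $D$ on its typical inputs. We track all accuracies at once in a submultiplicative norm, in the spirit of Ref. [3]. Each layer then multiplies $D$ by the logarithm of *its own* weight norm, whereas in Ref. [2] each layer pays for all the others.

Second, we show that the network has little Walsh weight above $O(D^2)$, however large the polynomial is elsewhere. Changing a function on few inputs is a low-rank change of its multiplication operator. Bounding Fourier weight by the rank of an off-diagonal block of that operator is the method of Ref. [6], with related ideas in Refs. [7–9]. The influence bounds of Refs. [6, 9] concern exact rational and threshold functions and scale as $D\sqrt n\,\|f\|_\infty^2$. Our version allows an exceptional set, replaces $\|f\|_\infty$ by a Born weight, and can give polylogarithmic Walshness.

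Third, we build a $\tanh$ layer that maps $e^{i\theta}$ to $e^{id\theta}$ with $d\approx\log n$. It uses the averaging device of Mhaskar and Micchelli [10] and is iterated as in Telgarsky's depth separation [11]. We show that it amplifies errors only by the factor $d$, although its weights are polynomially large.

***Applications to graph states and antiferromagnets.*** Since $\mathrm W_0^Z=\sum_i(1-\langle X_i\rangle)/2$, a state with maximally mixed one-site marginals has $\mathrm W_0^Z=n/2$ in every local basis. For toric-code states and spin singlets, no single-site rotation, including the Marshall rotation, avoids our lower bounds. For graph states the bounds are sharp.

**Proposition 1** (Graph states). *Fix an infidelity in $(0,1/2)$ and consider graph states of bounded degree without isolated vertices. The least depth of a typically bounded $\tanh$ MLP with polynomial weight norms, minimized over local bases, is*

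$$
\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.
$$

*For uniformly bounded networks the constant is $1$.*

***Outlook.*** For targets with bounded amplitudes, the $\Omega(\log n/\log\log n)$ bound survives adding polylogarithmically many ReLU or saturated neurons to each layer (Theorem 4). Like the MLP theorem of Ref. [2], our results concern networks that output the amplitude itself. They do not address log-amplitude networks, and we do not claim a matching polynomial-size construction for arbitrary states with exponentially many Walsh modes.

# Supplemental Material

## I. Overview

Section II fixes notation. Section III proves the lower bounds and the matching construction. Section IV adds ReLU and saturated neurons, and Sec. V proves Proposition 1. Logarithms are natural. The constant $C$ depends only on the nonlinearities and may change from line to line.

## II. Definitions and properties

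**States.** Norms $\|\cdot\|_p$ refer to the uniform measure, and states are normalized by $\|\psi\|_2=1$. Let $\operatorname{dist}(\psi,\phi)$ be the trace distance, which is the square root of the infidelity. Put

$$
\tau_\psi(K)=\sum_{|r|>K}p_\psi(r),\qquad \deg_\epsilon\psi=\min\{K\ge0:\tau_\psi(K)\le\epsilon^2\}.
$$

For $\epsilon<1$, this is the least degree of a nonzero polynomial within trace distance $\epsilon$ of $\psi$. Truncation, Markov's inequality and the triangle inequality give

$$
\omega_\epsilon\le\deg_\epsilon\psi,\qquad
\deg_{\epsilon+\eta}\psi\le\Big\lceil\omega_\epsilon+\frac2\alpha\log\frac1\eta\Big\rceil,\qquad
\mathrm W_0^Z\le\deg_\epsilon\psi+n\epsilon^2. \tag{1}
$$

The Born weight of the heaviest fraction $\delta$ of configurations is

$$
\beta_f(\delta)=\max\{\mathbb E[\varphi|f|^2]:0\le\varphi\le1,\ \mathbb E\varphi\le\delta\}.
$$

By Hölder's inequality and the operational meaning of trace distance, normalized $f,\psi$ satisfy

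$$
\beta_f(\delta)\le\min\big\{\delta\|f\|_\infty^2,\ \sqrt\delta\,\|f\|_4^2,\ \delta\|\psi\|_\infty^2+\operatorname{dist}(f,\psi)\big\}. \tag{2}
$$

**Networks.** A depth-$L$ MLP has $u^{(0)}=x$ and

$$
z^{(\ell)}=W^{(\ell)}u^{(\ell-1)}+b^{(\ell)},\qquad u_j^{(\ell)}=\sigma(z_j^{(\ell)}),\qquad f=c_0+\sum_ja_ju_j^{(L)}.
$$

Hidden parameters are real, the output layer may be complex, and $\sigma$ may vary between neurons. As in Ref. [2], we normalize $\|f\|_2=1$. The weight norms are $s_\ell=\max_j\sum_k|W_{jk}^{(\ell)}|$ and $a_{\rm out}=\sum_j|a_j|$.

For $R\ge1$, let $G$ be the set of inputs on which all preactivations lie in $[-R,R]$. The network is *$(R,\delta)$-bounded* if $G$ has density at least $1-\delta>0$. A family with $R=O(1)$ is *typically bounded* if $\beta_f(\delta)\to0$, and *uniformly bounded* if $\delta=0$. For $\tanh$ we have $\|f\|_\infty\le1+2a_{\rm out}$, so $\delta=o((1+a_{\rm out})^{-2})$ implies $\beta_f(\delta)\to0$.

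**Nonlinearities.** We assume that, for some $A,\rho\ge1$, every nonlinearity has a Chebyshev expansion

$$
\sigma(Ry)=\sum_{j\ge0}c_jT_j(y)\quad(|y|\le1),\qquad |c_j|\le Ae^{-j/\rho}. \tag{3}
$$

A function analytic and bounded by $M$ inside the Bernstein ellipse of parameter $e^{1/\rho}$ has Chebyshev coefficients at most $2Me^{-j/\rho}$ [12, Thm. 8.1]. Thus the analyticity assumption of Ref. [2] gives (3) with $A,\rho=O(1)$.

Call $\sigma$ *standard* if it is real on $\mathbb R$ and holomorphic with polynomial growth on $|\operatorname{Im}z|<1$. Examples are $\tanh$, sigmoid, softplus, SiLU and GELU. A fixed finite set of standard nonlinearities satisfies (3) for every $R\ge1$, with $\rho=2R$ and $A\le(2R)^C$.

## III. Representability bounds from Walshness

### A. From MLPs to Walshness

**Theorem 2** (Walsh spectrum of $(R,\delta)$-bounded MLPs). *Let $f$ be an $(R,\delta)$-bounded MLP satisfying (3), and let $0<\eta<1$. Define*

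$$
\Lambda=\prod_{\ell=1}^L8\rho\log\!\big[1152A\rho^3(1+s_\ell)\big],\qquad
D=\Lambda\log\frac{6A\rho(1+a_{\rm out})}{\eta}.
$$

*Then*

$$
\tau_f(1000D^2)\le10\big[\beta_f(\delta)+\eta^2\big]. \tag{4}
$$

*If $\delta=0$, then also $\tau_f(D)\le\eta^2$.*

Neither $n$ nor the width appears in these bounds. The proof uses two lemmas.

For $g:G\to\mathbb C$, write $\|g\|_G=\max_G|g|$. For $t>0$, define

$$
\mathcal N_t(g)=\inf\Big\{\sum_ke^{tk}\|P_k\|_G:\ g=\sum_kP_k\text{ on }G,\ \deg P_k\le k\Big\},
$$

where the sums are finite. This is a norm dominating $\|\cdot\|_G$. Multiplying decompositions shows that it is submultiplicative. A polynomial $P$ satisfies $\mathcal N_t(P)\le e^{t\deg P}\|P\|_G$.

**Lemma 1** (One layer). *Let $y:G\to[-1,1]$ satisfy $\mathcal N_t(y)\le B$, with $B\ge1$. Under (3),*

$$
\mathcal N_{t'}\big(\sigma(Ry)\big)\le3A\rho,\qquad t'=\frac{t}{8\rho\log(192B\rho^2)}.
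$$

*Proof.* Choose a decomposition $y=\sum_kP_k$ of cost at most $2B$. Taking real parts, we may assume the $P_k$ are real. Put

$$
\kappa=\frac1{96\rho^2},\qquad K=\frac2t\log\frac{2B}\kappa,
$$

so that $t'K=1/(4\rho)$. Since $t'\le t/2$, the tail $h=\sum_{k>K}P_k$ satisfies $\mathcal N_{t'}(h)\le2Be^{-tK/2}=\kappa$.

The polynomial $P=(1+\kappa)^{-1}\sum_{k\le K}P_k$ therefore maps $G$ into $[-1,1]$. Moreover, $y-P=h+\kappa P$, so

$$
\mathcal N_{t'}(y-P)\le\kappa(1+e^{t'K})\le3\kappa.
$$

Every derivative of $T_j$ is a nonnegative combination of Chebyshev polynomials. Hence $|T_j^{(i)}|\le T_j^{(i)}(1)$ on $[-1,1]$, and $\mathcal N_{t'}(T_j^{(i)}(P))\le e^{t'Kj}T_j^{(i)}(1)$. Taylor expansion about $P$ gives

$$
\mathcal N_{t'}(T_j(y))\le e^{t'Kj}\sum_{i=0}^j\frac{T_j^{(i)}(1)}{i!}(3\kappa)^i
=e^{t'Kj}T_j(1+3\kappa)\le e^{j/(2\rho)}.
$$

The last step uses $T_j(1+a)\le e^{j\sqrt{2a}}$. Summing (3) now bounds the norm by $A/(1-e^{-1/(2\rho)})\le3A\rho$. ∎

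The next lemma extends the rank method of Ref. [6] to approximation on part of the cube. Randomly grouping the coordinates, as in Peres [13], removes the dependence on $n$. The denominator $Q$ is needed only in Sec. IV.

**Lemma 2** (From typical inputs to Walsh tails). *Let $f$ be normalized, and let $G\subseteq\{\pm1\}^n$ have density at least $1-\delta$. Let $P,Q$ be polynomials of degrees at most $D,D'$, where $D,D'\ge0$ are integers. Suppose that $Q\ne0$ and $|f-P/Q|\le\eta$ on $G$. Then, for every odd $m\ge\max\{3,900D^2\}$,*

$$
\sum_{|r|\ge m}p_f(r)\le10\Big[\beta_f\Big(\delta+\frac{D'}{\sqrt m}\Big)+\eta^2\Big].
$$

*Proof.* By adding a small constant to $Q$ and taking a limit, we may assume that $Q$ vanishes nowhere. Write $f=P/Q+g_1+g_2$, where $|g_1|\le\eta$ everywhere and $g_2$ vanishes on $G$.

Choose $\xi\in\{\pm1\}^n$ and $h:[n]\to[m]$ independently and uniformly. For $y\in\{\pm1\}^m$, set $x(y)_i=\xi_iy_{h(i)}$. This substitution does not raise degrees, and each $x(y)$ is uniformly distributed.

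Let $M_g$ denote multiplication by $g(x(y))$ on functions of $y$. Put $k=(m-1)/2$. Let $\Pi_-$ and $\Pi_+$ project onto degrees at most $k$ and greater than $k+D$, respectively, and define

$$
H_g=\Pi_+M_g\Pi_-.
$$

We estimate the Frobenius norm of $H_f$ in two ways, using $\binom mj\le2^m/\sqrt m$.

*Upper bound.* The operator $H_{P/Q}$ annihilates $Qw$ whenever $\deg w\le k-D'$. These functions form a subspace of the range of $\Pi_-$ of codimension at most $D'2^m/\sqrt m$. The rank of $H_{g_2}$ is at most the number of $y$ with $x(y)\notin G$. Hence the orthogonal projection $E$ onto the range of $H_f-H_{g_1}$ satisfies

$$
2^{-m}\,\mathbb E\operatorname{tr}E\le\delta+D'/\sqrt m.
$$

Since $E\Pi_+=E$ and $(1-E)H_f=(1-E)H_{g_1}$,

$$
\|H_f\|_F^2\le\|EM_f\|_F^2+\|M_{g_1}\|_F^2\le\sum_yE_{yy}|f(x(y))|^2+2^m\eta^2.
$$

Take $y$ uniform and set $\varphi(x)=\mathbb E[E_{yy}\mid x(y)=x]$. Then $0\le\varphi\le1$ and $\mathbb E\varphi\le\delta+D'/\sqrt m$. Therefore

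$$
2^{-m}\,\mathbb E\|H_f\|_F^2\le\beta_f(\delta+D'/\sqrt m)+\eta^2. \tag{5}
$$

*Lower bound.* Let $h[r]$ be the set of elements of $[m]$ with an odd number of preimages in $r$. In the Walsh basis, the entry of $M_f$ indexed by $V,V'\subseteq[m]$ is

$$
\sum_{r:\,h[r]=V\triangle V'}\widehat f(r)\chi_r(\xi).
$$

Averaging its squared modulus over $\xi$ removes the cross terms. Thus

$$
2^{-m}\,\mathbb E\|H_f\|_F^2=\sum_rp_f(r)\,\mathbb P\big[|V|\le k,\ |V'|>k+D\big], \tag{6}
$$

where $V$ is uniform and $V'=V\triangle h[r]$ results from $|r|$ independent random coordinate flips.

Let $w_j$ be the Walsh weight at degree $j$ of the $\pm1$-valued majority function on $m$ bits. Wallis's inequality gives $w_1=m\big[4^{-k}\binom{2k}k\big]^2\ge2/\pi$. A random flip has eigenvalue $1-2j/m$ at degree $j$, and $(V,V')$ is exchangeable. For $|r|\ge m$, it follows that

$$
\mathbb P\big[|V|\le k<|V'|\big]=\frac14\sum_jw_j\Big[1-\Big(1-\frac{2j}m\Big)^{|r|}\Big]\ge\frac{1-e^{-2}}{2\pi}>0.137.
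$$

Also, $\mathbb P[k<|V'|\le k+D]\le D/\sqrt m\le1/30$. The probability in (6) therefore exceeds $1/10$ whenever $|r|\ge m$. Comparison with (5) proves the lemma. ∎

*Proof of Theorem 2.* Put $U=3A\rho$ and $t_0=1$, so that $\mathcal N_{t_0}(x_i)\le e\le U$. Suppose that all activations in layer $\ell-1$ have $\mathcal N_{t_{\ell-1}}$-norm at most $U$. Evaluating a preactivation $z$ of layer $\ell$ at one point of $G$ bounds its bias by $R+s_\ell U$. Hence

$$
\mathcal N_{t_{\ell-1}}(z/R)\le1+2s_\ell U\le6A\rho(1+s_\ell).
$$

By Lemma 1, all activations in layer $\ell$ have $\mathcal N_{t_\ell}$-norm at most $U$, where $t_{\ell-1}/t_\ell$ is the $\ell$th factor of $\Lambda$. By induction, $\mathcal N_{1/\Lambda}(f-c_0)\le Ua_{\rm out}$.

Choose a decomposition of $f-c_0$ of cost at most $2U(1+a_{\rm out})$, and discard the terms with $k>D$. This gives a polynomial $P$ of degree at most $D$ with

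$$
\|f-P\|_G\le2U(1+a_{\rm out})e^{-D/\Lambda}=\eta.
$$

If $\delta=0$, Parseval's identity gives $\tau_f(D)\le\eta^2$. In general, apply Lemma 2 with $Q=1$, $D'=0$ and the least odd $m\ge900D^2$ to obtain (4). ∎

**Corollary 1** (Depth lower bound). *Let $f$ be an $(R,\delta)$-bounded MLP with standard nonlinearities. Suppose that $\operatorname{dist}(f,\psi)\le\epsilon$, $\beta_f(\delta)\le\eta^2/20$ and $\epsilon+\eta<1$. If $S\ge\max\{3,R,s_1,\dots,s_L,a_{\rm out},1/\eta\}$, then*

$$
\omega_{\epsilon+\eta}(\psi)\le\deg_{\epsilon+\eta}\psi\le(CR\log S)^{2L+2}. \tag{7}
$$

*If $\delta=0$, the exponent can be replaced by $L+1$.*

*Proof.* Apply Theorem 2 with $\eta/5$ in place of $\eta$. Then $D\le(CR\log S)^{L+1}$ and $\deg_\eta f\le1000D^2$. When $\delta=0$, we have $\deg_\eta f\le D$. The triangle inequality and (1) complete the proof. ∎

*Proof of Theorem 1, parts 1 and 3.* Part 1 is (7) with $R=O(1)$, $S=n^{O(1)}$ and fixed $\eta$.

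For part 3, let the infidelity be $\epsilon^2<c$, and fix $\eta$ with $(\epsilon+\eta)^2<c$. By (1), $\deg_{\epsilon+\eta}\psi=\Omega(n)$.

By subexponential tails we mean that $\mathbb E_xe^{|z(x)|/R_0}\le2$ for every preactivation, with $1\le R_0\le(\log n)^{O(1)}$. No independence is assumed. Polynomial growth of the nonlinearities gives

$$
\|f\|_4\le1+2a_{\rm out}\max_j\|u_j^{(L)}\|_4=n^{O(1)}.
$$

Take $R=KR_0\log n$. A union bound over the neurons gives $\delta\le n^{O(1)-K}$. For a large constant $K$, (2) gives $\beta_f(\delta)\le1/(20n)$. Then (7) yields $\Omega(n)\le(\log n)^{O(L)}$, as claimed. Taking instead $\psi=f$ and $\eta=n^{-1/2}$ shows that every such network satisfies

$$
\mathrm W_0^Z[f]\le(\log n)^{O(L)}.
$$

Finally, suppose that the network is typically bounded and $s_\ell=O(1)$ for all $\ell\ge2$. In Theorem 2 we then have $D\le2^{O(L)}\log^2n$. Since $D^2=\Omega(n)$, we obtain $L=\Omega(\log n)$. ∎

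### B. From Walshness to MLPs

We now show that a layer can achieve the gain $R\log S$.

**Lemma 3** (Phase network). *Let $R,t\ge1$, $0<\eta<1$ and $S\ge\max\{20,R,t,1/\eta\}$. There is a $\tanh$ MLP with one real input $v$, width and weight norms at most $S^C$, no output bias, and depth at most*

$$
2+\frac{\log(4t)}{\log(R\log S)},
$$

*with the following property. For $|v|\le t$, all preactivations lie in $[-R,R]$ and the output is within $\eta$ of $e^{iv}$.*

*Proof.* Let $d\ge3$ be the least odd integer with $d\ge R\log S$. Put

$$
J=\Big\lceil\frac{\log(4t)}{\log d}\Big\rceil,\qquad\theta=\frac v{d^J},\qquad\gamma=\frac\eta{8d^J}.
$$

Then $|\theta|\le1/4$ and $\gamma\ge S^{-C}$. One layer will approximate $e^{i\theta}$, and each of $J$ further layers will multiply the phase by $d$.

*The first layer.* Let $u=\tanh\theta$, so $|u|\le1/4$. The function $F(u)=e^{i\operatorname{artanh}u}$ is holomorphic and bounded by $e^{\pi/4}<3$ on the unit disc. For an integer $I$, define

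$$
\nu_j=\frac14+\frac j{4I},\qquad Q(u)=\prod_{j=1}^I(1+\nu_ju).
$$

Let $P$ be the Taylor polynomial of $QF$ of degree $I-1$. Cauchy's estimate bounds every Taylor coefficient of $QF$ by $3(3/2)^I$. For $|u|\le1/4$ we have $|Q|\ge(7/8)^I$, and hence

$$
|F-P/Q|\le4(3/7)^I\le\gamma
$$

for some $I=O(\log S)$.

Expand $P/Q=\sum_jA_j/(1+\nu_ju)$. The coefficients satisfy

$$
|A_j|=\frac{|\nu_j^{I-1}P(-1/\nu_j)|}{\prod_{i\ne j}|\nu_j-\nu_i|}\le\frac{6(3/2)^I(4I)^{I-1}}{(j-1)!\,(I-j)!}=e^{O(I)}.
$$

Moreover,

$$
\frac1{1+\nu_ju}=\frac{1-\nu_j\tanh(\theta+\operatorname{artanh}\nu_j)}{1-\nu_j^2}.
$$

Thus $\zeta_0=P/Q$ is an affine combination of $I$ neurons, with coefficient norm at most $S^C$. Their preactivations lie in $[-1,1]$.

*The amplifying layer.* For $a>0$, define

$$
c(a)=\frac1{2\pi}\int_0^{2\pi}e^{id\phi}\tanh(a\cos\phi)\,\mathrm d\phi.
$$

We use the partial fractions $\tanh z=\sum_{k\ge0}2z/(z^2+b_k^2)$, where $b_k=\pi(k+\tfrac12)$. Summing a geometric series gives

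$$
\frac{2a\cos\phi}{a^2\cos^2\phi+b^2}=\frac4{\sqrt{a^2+b^2}}\sum_{j\ge1\text{ odd}}(-1)^{(j-1)/2}e^{-j\operatorname{arsinh}(b/a)}\cos j\phi.
$$

Consequently,

$$
c(a)=(-1)^{(d-1)/2}\sum_{k\ge0}\frac{2e^{-d\operatorname{arsinh}(b_k/a)}}{\sqrt{a^2+b_k^2}}. \tag{8}
$$

The summands are positive, and the first gives $|c(R/2)|\ge R^{-1}e^{-\pi d/R}\ge S^{-C}$. The logarithmic derivative of the $k$th summand with respect to $\log a$ is

$$
\frac{d\,b_k}{\sqrt{a^2+b_k^2}}-\frac{a^2}{a^2+b_k^2}\in[-1,d].
$$

It follows that

$$
\Big|\log\frac{c(\lambda a)}{c(a)}\Big|\le d\,|\log\lambda|\qquad(\lambda>0). \tag{9}
$$

With $\phi_j=2\pi j/M$, define a layer of $M$ neurons by

$$
\Phi(\zeta)=\frac1{Mc(R/2)}\sum_{j=1}^Me^{id\phi_j}\tanh\Big(\frac R2\operatorname{Re}(e^{-i\phi_j}\zeta)\Big).
$$

Its coefficient norm is at most $S^C$. For $0<|\zeta|\le2$, its preactivations lie in $[-R,R]$, and the sum is a Riemann sum of a $(d+R)$-Lipschitz function. Some $M\le S^C$ therefore gives

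$$
\Big|\Phi(\zeta)-\frac{c(R|\zeta|/2)}{c(R/2)}\,e^{id\arg\zeta}\Big|\le\gamma. \tag{10}
$$

*Iteration.* Set $\zeta_{j+1}=\Phi(\zeta_j)$. Each new preactivation is a real affine function of the preceding activations, with weight norm at most $S^C$. We claim that

$$
\zeta_j=e^{id^j\theta+w_j},\qquad|w_j|\le4\gamma d^j-2\gamma\qquad(0\le j\le J).
$$

This holds for $j=0$, since $|\log(1+z)|\le2|z|$ for $|z|\le1/2$.

If it holds for some $j<J$, then $|w_j|\le1/(2d)$, so $|\zeta_j|\le2$. By (9), the second term in (10) equals $e^{id^{j+1}\theta+w'}$ with $|w'|\le d|w_j|\le1/2$. An additive error $\gamma$ changes its logarithm by at most $4\gamma$. Thus $|w_{j+1}|\le d|w_j|+4\gamma$, which proves the claim because $d\ge3$.

Finally, $|w_J|\le\eta/2$, so $|\zeta_J-e^{iv}|\le\eta$. The depth is $J+1$. ∎

**Theorem 3** (MLP representation). *Let $\psi$ have $N$ nonzero Walsh coefficients and degree at most $q$, where $1\le q\le n$. Let $R\ge1$, $0<\eta<1$ and $S\ge20nRN/\eta$. There are $\tanh$ MLPs $f$ with $\operatorname{dist}(f,\psi)\le\eta$, and with width and weight norms at most $S^C$, of each of the following kinds:*

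1. *$(R,0)$-bounded, with depth at most $C+\dfrac{\log q}{\log(R\log S)}$.*
2. *$(R,\delta)$-bounded with $\beta_f(\delta)\le1/S$, and with depth at most $C+\dfrac{\log q}{2\log(R\log S)}$.*

*Proof.* We have $\chi_r=(-i)^{|r|}e^{iv_r}$, where $v_r=\frac\pi2\sum_{j\in r}x_j$. Run one copy of Lemma 3 for each mode, with accuracy $\eta/(4N)$ and a common range $t\le\pi q/2$. Sum the outputs with coefficients $(-i)^{|r|}\widehat\psi(r)$.

The result $g$ satisfies $\|g\|_\infty\le S^C$, with $C$ independent of $t$. Wherever all $|v_r|\le t$, the preactivations lie in $[-R,R]$ and $|g-\psi|\le\eta/4$.

For the first kind, take $t=\pi q/2$. For the second, take

$$
t=\frac\pi2\min\big\{q,\sqrt{2Kq\log S}\big\}.
$$

Hoeffding's inequality bounds the exceptional fraction by $\delta=2NS^{-K}\le S^{1-K}$. For a large absolute constant $K$,

$$
\|g-\psi\|_2\le\eta/4+S^C\sqrt\delta\le\eta/2.
$$

In both cases $f=g/\|g\|_2$ has the required accuracy, and normalization at most doubles $a_{\rm out}$. In the second case, (2) gives $\beta_f(\delta)\le1/S$ for large $K$. The depth bound follows from $\log t\le\frac12\log q+\frac12\log\log S+O(1)$. ∎

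*Proof of Theorem 1, part 2.* Truncate $\psi$ at degree $\deg_{\epsilon-\eta}\psi$, which is at most $\omega_{\epsilon-2\eta}+O(1)$ by (1). Apply Theorem 3 to the truncation with $R=1$ and $S=n^{O(1)}$. ∎

For an arbitrary state of Walshness $\omega$, truncation at $q=\omega+O(1)$ leaves at most $(n+1)^q$ modes. Theorem 3 with $R=1$ and $S=20n(n+1)^q/\eta$ then gives constant depth, with width and weight norms $n^{O(\omega+1)}$.

## IV. ReLU and saturated neurons

Now allow each layer to contain up to $k$ *free* neurons, alongside any number of standard ones. A free neuron applies ReLU or $\tanh$ and is ignored in the definition of $G$. We treat these neurons by rational approximation, following Refs. [14, 15].

**Theorem 4** (Free neurons). *Let $f$ be such an $(R,\delta)$-bounded network. Let $S$ be as in Corollary 1, and suppose it also bounds the absolute biases of the free neurons. Put $D=\lceil C(k+1)R(L\log S)^4\rceil^L$. For every odd $m\ge900D^2$,*

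$$
\tau_f(m)\le10\big[\beta_f(\delta+D/\sqrt m)+\eta^2\big].
$$

*Proof.* By induction over layers, the free preactivations are bounded on $G$ by $M=S^{CL}$. Replace each nonlinearity by an approximant of uniform error $\gamma$. Use the interval $[-R-1,R+1]$ for standard neurons and $[-M-1,M+1]$ for free ones.

The original nonlinearities are $S^C$-Lipschitz on these intervals. The activation errors on $G$ therefore obey $e_\ell\le S^Ce_{\ell-1}+\gamma$, as long as the preactivations move by at most $1$. Taking $\gamma=e^{-T}$, with $T$ a large multiple of $L\log S$, ensures this inductively and makes the output error at most $\eta$.

The approximants have the following degrees.

- A standard neuron needs a polynomial of degree $O(RT)$, by (3).
- Newman's theorem [16] approximates $|z|$ on $[-1,1]$ within $3e^{-\sqrt j}$ by a rational function of degree at most $j$, for $j\ge5$. After rescaling, ReLU needs rational degree $O(T^2)$.
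- A free $\tanh$ changes by $O(e^{-2T})$ when its argument is clipped to $[-T,T]$. Clipping is an affine combination of two ReLUs. Composing its rational approximant with a degree-$O(T^2)$ polynomial for $\tanh$ on $[-T-1,T+1]$ gives rational degree $O(T^4)$.

Let $d=O(RT^4)$ bound all these degrees. Suppose a layer has preactivations $P_j/Q$, with all degrees at most $\Delta$. Its standard neurons share the denominator $Q^d$, and each free neuron adds one denominator of degree at most $d\Delta$. Over a common denominator, the next layer has degrees at most $(k+1)d\Delta$. No denominator vanishes on $G$. Lemma 2 now applies with $D'=D$. ∎

Suppose that $\|\psi\|_\infty=O(1)$ and $\mathrm W_0^Z[\psi]\ge cn$, so that $\tau_\psi(cn/2)\ge c/2$. Let $m$ be the largest odd integer at most $cn/2$, and let $\operatorname{dist}(f,\psi)\le\epsilon$. Either $900D^2>m$, or Theorem 4 and (2) give

$$
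c/2-\epsilon\le10\big[(\delta+D/\sqrt m)\|\psi\|_\infty^2+\epsilon+\eta^2\big].
$$

For sufficiently small constants $\delta,\epsilon,\eta$, both alternatives force $D=\Omega(\sqrt n)$. Thus $L=\Omega(\log n/\log\log n)$ whenever $S=n^{O(1)}$ and $k,R=(\log n)^{O(1)}$. For these targets, even a constant fraction of exceptional configurations is allowed.

## V. Case study: graph states

*Proof of Proposition 1.* A graph state without isolated vertices has maximally mixed one-site marginals, so $\mathrm W_0^Z=n/2$ in every local basis. The lower bounds follow from (1) and (7).

For the upper bounds, put $y_j=(1-x_j)/2$. Up to a global phase, the wavefunction is $e^{iv}$, where

$$
v=\pi\sum_{\text{edges }jk}\Big(y_jy_k-\frac14\Big).
$$

One layer with preactivations in $[0,1]$ computes $v$ exactly, because

$$
\tanh\frac{y_j+y_k}2-\tanh\frac{y_j}2-\tanh\frac{y_k}2=\Big(\tanh1-2\tanh\frac12\Big)y_jy_k.
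$$

We always have $|v|=O(n)$. Lemma 3 with $t=O(n)$, $R=1$ and $S=n^2$ gives the uniformly bounded network.

Also, $\mathbb Ev=0$, and flipping one spin changes $v$ by $O(1)$. For any fixed $K$, McDiarmid's inequality gives $|v|=O(\sqrt{n\log n})$ outside a fraction $n^{-K}$ of configurations. Apply Lemma 3 with this smaller range. Its output is bounded everywhere by $S^C$, so for large $K$ the exceptional set contributes $o(1)$ to both the error and $\beta_f(\delta)$. The resulting depth is $(\frac12+o(1))\log n/\log\log n$. ∎
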